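\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\map}{\mathcal{F}}
\newcommand{\truth}{\theta^{\dagger}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wall}{W_{\mathrm{all}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Optimal surrogate fidelity and a cost transition at Sard's threshold in small-noise Bayesian inverse problems with H\"older forward maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise level $\sigma$ of a Bayesian inverse problem is small, either the surrogate models must be accurate or many samples must be discarded. This work determines the least cost at which any adaptive randomized method can resolve that trade-off. The prior is uniform on $[0,1]^d$, the forward map has H\"older smoothness $s>1$, the data are drawn from the model with Gaussian noise, and an evaluation with error $t$ costs $t^{-\gamma}$. The dimensions and the tolerance on the mean-squared error are fixed. Only model evaluations are charged, in the worst case over forward maps, surrogates and bounded test functions. Suppose that the data inform $n$ parameters, in the sense that the prior mass within misfit $t$ of the truth is of order $t^n$. We prove that the optimal cost is $\sigma^{-\lambda}$ with
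\[
\lambda=\gamma+\max_{1\le j\le n}\,(j-\gamma)_+\Big(1-\frac{sj}{d-n+j}\Big)_+ ,
\]
up to constant factors outside borderline cases and up to logarithmic factors in them. For evaluations of unit cost, the optimal cost is a positive power of $1/\sigma$ if $s<d-n+1$ and is of order $\log\log(1/\sigma)$ if $s>d-n+1$. The transition thus occurs at the smoothness threshold of Sard's theorem. With $k$ observations and no condition on how informative they are, the exponent is $\gamma+(k-\gamma)_+\,d/(d+sk)$.
\end{abstract}

\noindent\textbf{\textsf{Keywords:}} Multi-fidelity methods, Bayesian inverse problem, small-noise limit, information-based complexity, Sard's theorem

\section{Introduction}

A multi-fidelity method spends its budget on models of different accuracy and price \cite{PWG}. In multi-fidelity importance sampling \cite{PCMW}, a cheap surrogate decides where to sample and an expensive model corrects the result. Alsup and Peherstorfer \cite{AP} asked how accurate the surrogate should be when it is used in this way. They balanced the cost of fitting a Laplace approximation against the cost of sampling, and they call the resulting surrogates context-aware. Their bounds concern one estimator at a fixed noise level, and the gain that the bounds predict over a fixed fidelity tends to a constant factor as the tolerance shrinks. This leaves open what the best trade-off is among all methods, and how it behaves for concentrated posteriors, where the choice of surrogate matters most. We answer both questions for forward maps of finite smoothness, at fixed dimension and tolerance. The answer is governed by the critical points of the forward map. Above the smoothness threshold of Sard's theorem, informative data force the Jacobian to have large rank on most of the posterior, and local linearization gives optimal cost. Below it, almost all of the posterior mass can sit on critical points, and in the worst case every method needs polynomially many evaluations in $1/\sigma$.

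Three lines of earlier work are closest. The first studies particular samplers at small noise. The deterioration of importance sampling from the prior is quantified for linear problems in \cite{APSS}. Laplace approximations remove it if the misfit has a unique nondegenerate minimizer \cite{SSW}, and the sampler of \cite{AGT} is designed for posteriors that concentrate on a manifold along which the Jacobian has full rank. We assume nothing about minimizers or ranks, and we charge for locating the posterior. The second line builds multilevel and posterior-adapted methods \cite{CF,LM,SST,LPU}. Our algorithms share ideas with these, but the cited works do not give lower bounds over all methods. The third line is information-based complexity \cite{N}. Holzm\"uller and Bach \cite{HB} obtain minimax rates for sampling Gibbs densities with smooth potentials, for which the low-temperature regime resembles global optimization. There the potential is arbitrary. Here the data are generated by the forward map, so that an adversary cannot hide a rare solution for a prescribed datum, and the rates are different.

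The upper bounds rest on two ingredients. One is a lemma that assigns to each small cube an integer rank, which controls how fast the mass of the parameters that fit the data can shrink. It belongs to the circle of ideas around Sard's theorem \cite{Sard,Fed,Bates} and follows Yomdin \cite{Y} in comparing a smooth map with its Taylor polynomial. The other is a random pruning of the tree of dyadic cubes with inverse-probability weights, in the spirit of Knuth's estimator \cite{K}. The main lower bound hides a random permutation inside a map of the kind introduced by Whitney \cite{Wh} to show that Sard's theorem needs smoothness.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the two main theorems and proves their upper bounds, and Section~\ref{sec:lower} proves the lower bounds. The rank lemma is proved in Appendix~\ref{app:rank}.

\section{Bayesian inverse problems and problem formulation}
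\label{sec:problem}

We introduce the inverse problem in Section~\ref{sec:setting}, the surrogates in Section~\ref{sec:surrogates} and the number of informed parameters in Section~\ref{sec:regular}. The optimal cost is defined in Section~\ref{sec:formulation}.

\subsection{Notation and problem setting}
\label{sec:setting}

Let $\mu$ be the uniform distribution on $\Theta=[0,1]^d$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, $\TV$ for the total variation distance and $x_+=\max\{x,0\}$. Balls and distances refer to $|\cdot|$. For a forward map $\map:\Theta\to\R^k$, the data are
\[
y=\map(\truth)+\sigma\xi,\qquad \truth\sim\mu,\quad \xi\sim N(0,I_k),
\]
with $\truth$ and $\xi$ independent. The posterior $p_y$ has density proportional to $\exp(-\|\map(\theta)-y\|^2/(2\sigma^2))$. We want to estimate $\E_{p_y}[f]$ for a measurable test function $f:\Theta\to[-1,1]$.

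\begin{assumption}[Smoothness of the forward map]
\label{as:smooth}
Let $s>1$ and $m=\lceil s\rceil-1$. The partial derivatives of $\map$ of orders $0,\dots,m$ are bounded by $1$, and those of order $m$ are H\"older continuous with exponent $s-m$ and constant $1$.
\end{assumption}

We refer to the corresponding norm as the $C^s$ norm.

\subsection{Surrogate models and their costs}
\label{sec:surrogates}

In the algebraic case of \cite{AP}, the surrogate of fidelity $h$ has error $h^\alpha$ and cost $h^{-\beta}$. We index surrogates by their error $t=h^\alpha$ and set $\gamma=\beta/\alpha$.

\begin{assumption}[Accuracy and cost of the surrogates]
\label{as:surrogate}
For each $t\in(0,1]$ there is a measurable map $\map_t$ with $|\map_t-\map|\le t$ on $\Theta$. One evaluation of $\map_t$ costs $t^{-\gamma}$, where $\gamma\ge0$.
\end{assumption}

An \emph{algorithm with budget $W$} receives $y$, evaluates surrogates at points and accuracies chosen adaptively and at random, spends at most $W$, and returns $\hat f\in[-1,1]$. It knows $f$, $\sigma$ and the fixed parameters of the problem, but not $\map$. Other computations are free. Our algorithms use only values of $\map_t$. Our lower bounds hold even if an evaluation at $\theta$ reveals the germ of $\map_t$ at $\theta$, so they cover methods that use gradients and Hessians. For $\gamma=0$ the cost is the number of evaluations, and all results also hold if these evaluations are exact.

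\subsection{Number of informed parameters}
\label{sec:regular}

\begin{definition}
Let $1\le n\le\min\{d,k\}$ be an integer and let $K\ge1$. A point $\theta\in\Theta$ is \emph{$(n,K)$-regular}, or simply regular, if
\begin{equation}
K^{-1}t^n\le\mu\{\theta':|\map(\theta')-\map(\theta)|\le t\}\le Kt^n\qquad\text{for all }0<t\le1 .
\label{eq:regular}
\end{equation}
\end{definition}

The upper bound in \eqref{eq:regular} then holds for $t>1$ as well. If $\truth$ is regular, the normalizing constant of the posterior is typically of order $\sigma^n$, as for a linear map of rank $n$. If $D\map$ has rank $n$ throughout $\Theta$, then the rank theorem and compactness make every interior point regular for some $K$. The definition itself makes no reference to derivatives, and it is enough that the noise-free data have a bounded density.

\begin{proposition}
If $k\le d$ and $\map(\truth)$ has a density bounded by $B$ on $\R^k$, then for $K\ge 2^kB$ the point $\truth$ is $(k,K)$-regular with probability at least $1-6^k/K$.
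\end{proposition}

\begin{proof}
The upper bound in \eqref{eq:regular} is immediate. If the lower bound fails, then $\map(\truth)$ lies in a dyadic cube of side at most $1$ whose probability is less than $2^k/K$ times its volume. The maximal such cubes are disjoint and lie in $[-1,2]^k$.
\end{proof}

\subsection{Problem formulation}
\label{sec:formulation}

Fix a tolerance $0<\epsilon\le1/2$. Let $W_n(\sigma)$ be the infimum of the budgets $W$ such that, for every test function $f$, some algorithm with budget $W$ satisfies
\begin{equation}
\E\Big[\one\{\truth\text{ is $(n,K)$-regular}\}\,\big(\hat f-\E_{p_y}[f]\big)^2\Big]\le\epsilon
\label{eq:error}
\end{equation}
for all $\map$ and $(\map_t)$ obeying Assumptions~\ref{as:smooth} and~\ref{as:surrogate}. The expectation is over $\truth$, the noise and the algorithm. Let $\Wall(\sigma)$ be defined in the same way without the indicator, so that $W_n\le\Wall$. The problem is to find the growth of $W_n$ and $\Wall$ as $\sigma\to0$.

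Unless stated otherwise, positive constants $c,C$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $d,k,s,\gamma,n,K,\epsilon$, and $\sigma$ is small enough in terms of these parameters.

\section{Optimal context-aware surrogate models at small noise}
\label{sec:main}

The main results are stated in Section~\ref{sec:theorems}. Sections~\ref{sec:target} and~\ref{sec:rank} prepare their proofs. Sections~\ref{sec:tree}--\ref{sec:all} give three algorithms that attain the bounds, and Section~\ref{sec:discussion} interprets the results.

\subsection{Cost complexity bounds}
\label{sec:theorems}

\begin{theorem}
\label{thm:main}
Let $s>1$, $\gamma\ge0$, $1\le n\le\min\{d,k\}$ and $0<\epsilon\le1/2$. Let $K\ge K_0$, where $K_0$ depends only on $d,k,s$. Set
\[
\tau_j=\frac{sj}{d-n+j},\qquad \lambda=\gamma+\max_{1\le j\le n}\,(j-\gamma)_+(1-\tau_j)_+ .
\]
\begin{enumerate}
\item[(i)] In all cases, $\sigma^{-\lambda}+\log\log(1/\sigma)\lesssim W_n(\sigma)\lesssim\sigma^{-\lambda}\log^C(1/\sigma)$.
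\item[(ii)] Unless $\lambda=\gamma\in\{0,1,\dots,n\}$, we have $W_n(\sigma)\asymp\sigma^{-\lambda}$.
\item[(iii)] If $s>d-n+1$, then $W_n(\sigma)\asymp\sigma^{-\gamma}+\log\log(1/\sigma)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:all}
Let $s>1$, $\gamma\ge0$ and $0<\epsilon\le1/2$, and set
\[
\tau=\frac{sk}{d+sk},\qquad\lambda_{\mathrm{all}}=\gamma+(k-\gamma)_+(1-\tau).
\]
If $\gamma\ne k$, then $\Wall(\sigma)\asymp\sigma^{-\lambda_{\mathrm{all}}}$. If $\gamma=k$, then $\sigma^{-k}\lesssim\Wall(\sigma)\lesssim\sigma^{-k}\log(1/\sigma)$.
\end{theorem}

The upper bounds are attained by approximate posterior samplers, whose samples serve all test functions. Whenever the exponent exceeds $\gamma$, the lower bound holds already for the single test function $f(\theta)=\operatorname{sign}(\theta_1-1/2)$.

\subsection{Reduction to sampling a surrogate posterior}
\label{sec:target}

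Set $\eta=\epsilon/96$ and $\kappa=\eta/(2\sqrt k)$, and choose $R\ge3$ with $\Prob(|\xi|>R-2)\le\eta/4$. For a measurable map $P$ with $|P-\map|\le\kappa\sigma$, define
\[
\Lambda(\theta)=\exp\Big(-\frac{\|P(\theta)-y\|^2}{2\sigma^2}\Big)\one\{|P(\theta)-y|\le R\sigma\},\qquad Z=\int\Lambda\,\mathrm d\mu,\qquad \tilde p_y=\Lambda\mu/Z ,
\]
with $\tilde p_y=\mu$ if $Z=0$. Note that
\begin{equation}
\Lambda\le\one\{|\map-y|\le(R+1)\sigma\}.
\label{eq:support}
\end{equation}
The measure $\tilde p_y$ is the posterior of the \emph{modified model}, in which $\map$ is replaced by $P$ and the noise is conditioned on $|\xi|\le R$. Let $\mathcal E$ be the event that $\truth$ is regular and $|\xi|\le R-2$.

\begin{lemma}
\label{lem:target}
The laws of $(\truth,y)$ in the original and the modified model are within $\eta/2$ in total variation, and $\E\,\TV(p_y,\tilde p_y)\le\eta$. On $\mathcal E$,
\begin{equation}
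Z\ge c\sigma^n,\qquad \mu\{|\map-y|\le t\}\le K(t+R\sigma)^n\quad\text{for all }t>0 .
\label{eq:nice}
\end{equation}
\end{lemma}

\begin{proof}
Given $\truth$, shifting the mean of $y$ changes its law by at most $\sqrt k\kappa/2=\eta/4$, and conditioning the noise changes it by at most $\eta/4$. The expected distance between two conditional laws is at most twice the distance between the joint laws. On $\mathcal E$, every $\theta$ with $|\map(\theta)-\map(\truth)|\le\sigma$ has $\Lambda(\theta)\ge\exp(-kR^2/2)$. Now \eqref{eq:nice} follows from \eqref{eq:regular}.
\end{proof}

For the upper bounds on $W_n$ it suffices to generate one point whose law $\hat p_y$ given $y$ satisfies
\begin{equation}
\E\big[\one_{\mathcal E}\,\TV(\hat p_y,\tilde p_y)\big]\le10\eta .
\label{eq:goal}
\end{equation}
Indeed, let $\hat f$ be the average of $f$ over $\lceil2/\epsilon\rceil$ independent runs. Given $y$, its mean-squared error is at most $\epsilon/2+4\TV(\hat p_y,p_y)$. By Lemma~\ref{lem:target}, the left-hand side of \eqref{eq:error} is at most $\epsilon/2+48\eta=\epsilon$. For $\Wall$ the same holds with the indicators removed.

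\subsection{Local surrogates and local rank}
\label{sec:rank}

A dyadic cube $Q\subset\Theta$ of level $\ell$ has side $r_\ell=2^{-\ell}$. Put $\delta_\ell=r_\ell^s$. Let $P_Q$ be the tensor-product polynomial that interpolates $\map_{\delta_\ell}$ on a regular grid of $\lceil s\rceil^d$ points in $Q$. Interpolation reproduces the Taylor polynomial of $\map$ and has a bounded Lebesgue constant. Hence $P_Q$ costs $C\delta_\ell^{-\gamma}$ and
\begin{equation}
|P_Q-\map|\le C_0\delta_\ell\quad\text{on }Q .
\label{eq:interp}
\end{equation}
We write $P_\ell$ for the piecewise polynomial formed by the $P_Q$ of level $\ell$.

The next lemma says that, on most of $Q$, the map $\map$ behaves like a map of some integer rank $\nu$. A small rank makes the set that fits the data at accuracy $\delta_\ell$ large. A large rank makes this set shrink quickly when the accuracy is increased.

\begin{lemma}
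\label{lem:rank}
There are $C,b\ge1$, depending only on $d,k,s$, with the following property. Let Assumption~\ref{as:smooth} hold, let $Q$ be a dyadic cube of side $r$, and let $\delta=r^s$, $0<\eta'\le1/2$ and $T=C(\eta')^{-b}$. Then there are an integer $0\le\nu\le\min\{d,k\}$ and a closed set $G_Q\subset Q$ with $\mu(Q\setminus G_Q)\le\eta'\mu(Q)$ such that:
\begin{enumerate}
\item[(a)] For all $\theta_0\in G_Q$, \ $\mu\{\theta\in Q:|\map(\theta)-\map(\theta_0)|\le\delta\}\ge T^{-1}r^{d-\nu}\delta^\nu$.
\item[(b)] For all $y\in\R^k$ and $t>0$,
\[
\mu\{\theta\in G_Q:|\map(\theta)-y|\le t\}\le T\,(t/\delta)^\nu\,\mu\{\theta\in Q:|\map(\theta)-y|\le t+\delta\}.
\]
\item[(c)] Every $\theta\in G_Q$ has distance at least $r/T$ from $\partial Q$, and some $\nu\times\nu$ minor of $D\map(\theta)$ has modulus at least $T^{-1}(\delta/r)^\nu$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rank}. The rank and the sets $G_Q$ appear only in the analysis, and the algorithms never compute them.

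\subsection{Trading off fidelity and number of refined cubes}
\label{sec:tree}

\subsubsection{Computational procedure}

Let $L$ be the first level with $C_0\delta_L\le\kappa\sigma$, and define $\Lambda$ with $P=P_L$. Since $\delta_\ell\ge c\sigma$ for $\ell\le L$, there is a constant $C_1$ with $(R+1)\sigma+(1+C_0)\delta_\ell\le C_1\delta_\ell$ at all these levels. For a cube $Q$ of level $\ell$, its local surrogate determines the volume
\[
w(Q)=\mu\{\theta\in Q:|P_Q(\theta)-y|\le C_1\delta_\ell\}.
\]
By \eqref{eq:interp},
\begin{equation}
\mu\big(Q\cap\{|\map-y|\le(R+1)\sigma+\delta_\ell\}\big)\le w(Q)\le\mu\big(Q\cap\{|\map-y|\le(C_0+C_1)\delta_\ell\}\big).
\label{eq:sandwich}
\end{equation}

Algorithm~\ref{alg:tree} refines a random selection of cubes and favors those with large $w(Q)$. Its parameters $N_1,\dots,N_L$ control how many cubes are kept at each level. The recursion for $\pi(Q)$ makes sense for every cube, visited or not, and $\pi(Q)$ is the probability that $Q$ is kept.

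\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Keep the cube $\Theta$ and set $\pi(\Theta)=1$
\For{$\ell=1,\dots,L$ and each child $Q$ of a kept cube $Q^-$ of level $\ell-1$}
\State Compute $P_Q$ and $a(Q)=\min\{1,\ N_\ell\,w(Q)/\delta_\ell^n\}$
\State Set $\pi(Q)=\min\{\pi(Q^-),a(Q)\}$
\State Keep $Q$ with probability $\pi(Q)/\pi(Q^-)$, independently of the other decisions
\EndFor
\State Form the measure $\hat\mu=\sum_Q\one_Q\Lambda\mu/\pi(Q)$, summing over the kept cubes of level $L$
\State \Return a sample from $\hat\mu/\hat\mu(\Theta)$, or an arbitrary point if $\hat\mu=0$
\end{algorithmic}
\caption{Posterior sampling by randomized refinement}
\label{alg:tree}
\end{algorithm}

\subsubsection{Error and cost of the procedure}

The number of cubes needed at level $\ell$ turns out to be essentially
\[
M_\ell=\max_{0\le j\le n}\ \min\big\{(\delta_\ell/\sigma)^j,\ \delta_\ell^{\,j}\,r_\ell^{-(d-n+j)}\big\}\ \ge1 .
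\]
The index $j$ is the rank deficit $n-\nu$. The first entry of the minimum is the price of sampling among the cubes of that deficit, and the second is the price of keeping all of them that matter.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(i) and (ii)]
Let $\eta_1,\dots,\eta_L$ be positive numbers with sum $\eta$, to be chosen in Part~3. Apply Lemma~\ref{lem:rank} to the cubes of level $\ell$ with $\eta'=\eta_\ell$, and write $T_\ell$ for the resulting $T$. Let $G$ be the set of points that lie in some $G_Q$ at every level $1,\dots,L$, so that $\mu(G^c)\le\eta$. Run Algorithm~\ref{alg:tree} with
\[
N_\ell=S\,T_\ell M_\ell/\eta_\ell ,
\]
where $S\ge1$ is a large constant. Fix data $y$ for which \eqref{eq:nice} holds, and put $V(Q)=\int_{Q\cap G}\Lambda\,\mathrm d\mu$.

\medskip\noindent\emph{Part 1: Cubes at risk of removal have small weight}

We claim that every cube of level $\ell$ with $V(Q)>0$ and $a(Q)<1$ satisfies
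\begin{equation}
V(Q)/a(Q)\le C\sigma^n\eta_\ell/S .
\label{eq:light}
\end{equation}
Let $\nu$ be the rank of $Q$ and $j=n-\nu$. By \eqref{eq:support}, Lemma~\ref{lem:rank}(b) and \eqref{eq:sandwich}, we have $V(Q)\le CT_\ell(\sigma/\delta_\ell)^\nu w(Q)$. Therefore
\[
V(Q)/a(Q)\le CT_\ell\,\sigma^n(\delta_\ell/\sigma)^j/N_\ell ,
\]
and it remains to show that $(\delta_\ell/\sigma)^j\le CM_\ell$. For $j\le0$ this follows from $\delta_\ell\ge c\sigma$. Let $j\ge1$. Since $V(Q)>0$, some $\theta_0\in G_Q$ has $|\map(\theta_0)-y|\le(R+1)\sigma$. Lemma~\ref{lem:rank}(a) and \eqref{eq:sandwich} give $w(Q)\ge T_\ell^{-1}r_\ell^{d-\nu}\delta_\ell^\nu$. As $a(Q)<1$,
\[
M_\ell\le N_\ell/T_\ell<\frac{\delta_\ell^n}{T_\ell\, w(Q)}\le\delta_\ell^{\,j}\,r_\ell^{-(d-n+j)} .
\]
The $j$th minimum in the definition of $M_\ell$ is therefore attained by its first entry. Thus $(\delta_\ell/\sigma)^j\le M_\ell$, and \eqref{eq:light} follows.

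\medskip\noindent\emph{Part 2: Bounding the sampling error}

By \eqref{eq:support} and \eqref{eq:sandwich}, $\pi(Q)>0$ whenever $\int_Q\Lambda\,\mathrm d\mu>0$. Hence $\E\hat\mu=\Lambda\mu$. The sums $Y_\ell=\sum V(Q)/\pi(Q)$ over the kept cubes of level $\ell$ form a martingale with $Y_L=\hat\mu(G)$. Independence of the decisions gives
\[
\operatorname{Var}\hat\mu(G)=\sum_{\ell=1}^L\ \sum_{Q\text{ of level }\ell,\ V(Q)>0}\frac{V(Q)^2}{\pi(Q)}\Big(1-\frac{\pi(Q)}{\pi(Q^-)}\Big).
\]
A term vanishes unless $\pi(Q)=a(Q)<1$. At each level the numbers $V(Q)$ sum to at most $Z$. By \eqref{eq:light} and \eqref{eq:nice}, the variance is at most $C\sigma^nZ/S\le CZ^2/S$.

Given the kept cubes, the law of the output differs from $\hat\mu/Z$ by a signed measure of total mass $|1-\hat\mu(\Theta)/Z|$ in absolute value. Splitting $\hat\mu(\Theta)$ into $\hat\mu(G)$ and $\hat\mu(G^c)$, we obtain
\[
\TV(\hat p_y,\tilde p_y)\le\tfrac12\,\E\big|1-\hat\mu(\Theta)/Z\big|\le(C/S)^{1/2}+\tilde p_y(G^c).
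\]
Choose $S$ so that the first term is at most $\eta$. On average over the data, $p_y(G^c)$ equals $\mu(G^c)$. The second term thus has mean at most $2\eta$ by Lemma~\ref{lem:target}.

\medskip\noindent\emph{Part 3: Bounding the cost}

The expected number of kept cubes of level $\ell$ is at most $\sum_Qa(Q)$, which is at most $CN_\ell$ by \eqref{eq:sandwich} and \eqref{eq:nice}. Put $x_\ell=\sigma^\lambda M_\ell\delta_\ell^{-\gamma}$ and $\Sigma=\sum_{\ell=1}^Lx_\ell^{1/(b+2)}$, and choose $\eta_\ell=\eta\,x_\ell^{1/(b+2)}/\Sigma$. The expected cost is then at most
\begin{equation}
C+C\sum_{\ell=1}^LN_\ell\delta_\ell^{-\gamma}\le C+C\sigma^{-\lambda}\sum_{\ell=1}^Lx_\ell\,\eta_\ell^{-(b+1)}\le C+C\sigma^{-\lambda}\Sigma^{b+2}.
\label{eq:cost}
\end{equation}
We abort a run before its cost exceeds $1/\eta$ times this bound. This changes $\hat p_y$ by at most $\eta$, so \eqref{eq:goal} holds.

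It remains to bound $\Sigma$. There are $O(1)$ levels with $\delta_\ell<\sigma$, and $x_\ell\le C$ for each of them. At the other levels write $\delta_\ell=\sigma^u$ with $u\in[0,1]$. Then $x_\ell=\sigma^{\lambda-\phi(u)}$, where
\begin{equation}
\phi(u)=\gamma u+\max\Big\{0,\ \max_{j:\ \tau_j<1}\ j\min\{1-u,\ (1/\tau_j-1)u\}\Big\}.
\label{eq:phi}
\end{equation}
The $j$th minimum vanishes at $u=0$ and $u=1$ and has its only kink at $u=\tau_j$. It follows that $\max\phi=\lambda$. Thus $\Sigma\le CL\le C\log(1/\sigma)$, which proves the upper bound in (i).

Each linear piece of $\phi$ either has positive slope or lies on a line $j+(\gamma-j)u$ with $0\le j\le n$. A horizontal piece therefore has height $\gamma$ and occurs only if $\gamma\in\{0,\dots,n\}$. Under the hypothesis of (ii), $\phi$ has finitely many maximizers, and $\lambda-\phi(u)$ is at least a constant times the distance from $u$ to the nearest one. So $x_\ell$ decays geometrically away from a bounded number of levels, and $\Sigma\le C$. This proves the upper bound in (ii).
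\end{proof}

\subsection{Smoothness above Sard's threshold}
\label{sec:newton}

If $s>d-n+1$, cubes of deficient rank can be ignored below a scale that does not depend on $\sigma$. A biasing density can then be built by Newton's method.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
Define $\Lambda$ with $P=\map_{\kappa\sigma}$.

\medskip\noindent\emph{Part 1: The posterior avoids cubes of deficient rank}

Apply Lemma~\ref{lem:rank} with $\eta'=\eta$ to all dyadic cubes of side $r$, and let $\delta=r^s$. Let $H$ be the union of the sets $G_Q$ with $\nu\ge n$, and $H'$ the union of the others. In a set $G_Q$ with $\nu<n$, choose a maximal family of points whose images are more than $2\delta$ apart. The corresponding sets in Lemma~\ref{lem:rank}(a) are disjoint, so the family has at most $T(r/\delta)^{n-1}$ members. Hence $\map(H')$ is covered by $Tr^{-d}(r/\delta)^{n-1}$ balls of radius $2\delta$.

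Draw $\theta'$ from $p_y$, independently of $\truth$ given $y$. Then $(\theta',y)$ has the same law as $(\truth,y)$. Suppose that $\truth$ is regular, $\theta'\in H'$ and $|\map(\theta')-\map(\truth)|\le\delta$. By \eqref{eq:regular}, $\map(\theta')$ then lies in a ball of the cover whose preimage has measure at most $K(5\delta)^n$. The preimages of all such balls have total measure at most $5^nKT\,r^{s-(d-n+1)}$. Fix $r$ so that this is at most $\eta$. For small $\sigma$ we also have $\Prob(|\map(\theta')-\map(\truth)|>\delta)\le\eta$. Together with $\mu(H\cup H')\ge1-\eta$ and Lemma~\ref{lem:target}, this gives
\begin{equation}
\E\big[\one_{\mathcal E}\,\tilde p_y(H^c)\big]\le4\eta .
\label{eq:H}
\end{equation}
By Lemma~\ref{lem:rank}(c) and Laplace expansion, every $\theta\in H$ has distance at least $c$ from $\partial\Theta$, and some $n\times n$ minor of $D\map(\theta)$ has modulus at least $c$.

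\medskip\noindent\emph{Part 2: Newton's method on slices}

Let $\theta\in H$ with $\Lambda(\theta)>0$, and let $I$ and $J$ be the rows and columns of such a minor. Consider $g(z)=\map_I(z,\theta_{J^c})-y_I$ as a function of the coordinates in $J$. Then $|g(\theta_J)|\le(R+1)\sigma$, the inverse of $Dg(\theta_J)$ is bounded, and $Dg$ is H\"older continuous with exponent $\alpha_0=\min\{1,s-1\}$.

Suppose that $|z-\theta_J|\le\rho$, where $\rho_*:=\sigma^{1/(1+\alpha_0)}\le\rho\le\rho_0$ and $\rho_0$ is a small constant. Evaluate $g$ with accuracy $\rho^{1+\alpha_0}$ at $z$ and at the $n$ points $z+\rho e_i$. The computed value $\hat g$ at $z$ and the matrix $B$ of difference quotients satisfy
\[
\hat g=Dg(\theta_J)(z-\theta_J)+O(\rho^{1+\alpha_0}),\qquad B=Dg(\theta_J)+O(\rho^{\alpha_0}).
\]
The new point $z-B^{-1}\hat g$ is thus within $C_2\rho^{1+\alpha_0}\le\rho^{1+\alpha_0/2}$ of $\theta_J$. Repeat this step with $\rho_{i+1}=\max\{\rho_i^{1+\alpha_0/2},\rho_*\}$, and stop after one step with $\rho_*$. The result is within $C_2\sigma$ of $\theta_J$. There are $O(\log\log(1/\sigma))$ steps. If $\gamma>0$, their costs grow at least geometrically up to the last step and sum to $O(\sigma^{-\gamma})$.

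\medskip\noindent\emph{Part 3: The biasing density}

Let $\mathcal A$ be the set of triples $(I,J,z_0)$ with $|I|=|J|=n$ and $z_0$ in a fixed finite $\rho_0$-net of $[0,1]^n$. For $A\in\mathcal A$ and $x\in[0,1]^{d-n}$, let $z_A(x)$ be the result of the iteration on the slice $\theta_{J^c}=x$, started at $z_0$. Set $z_A(x)=0$ if an evaluation point leaves $\Theta$ or some $B$ is singular. To make a proposal, draw $A$ and $\theta_{J^c}$ uniformly, and draw $\theta_J$ uniformly from the ball of radius $C_2\sigma$ about $z_A(\theta_{J^c})$. On $\Theta$ the proposal has density
\[
q(\theta)=q_0\sum_{A\in\mathcal A}\one\{|\theta_J-z_A(\theta_{J^c})|\le C_2\sigma\},\qquad q_0=|\mathcal A|^{-1}(2C_2\sigma)^{-n},
\]
which can be evaluated with $|\mathcal A|$ runs of the iteration. By Part~2, $q>0$ on $H\cap\{\Lambda>0\}$.

Reject proposals outside $\Theta$ and accept the others with probability $q_0\Lambda(\theta)/q(\theta)\le1$. An accepted point has the law $\tilde p_y$ conditioned on $\{q>0\}$. On $\mathcal E$, the probability of acceptance is $q_0Z\,\tilde p_y\{q>0\}\ge c\,\tilde p_y(H)$ by \eqref{eq:nice}. Return the first accepted point among $N$ proposals, or an arbitrary point if there is none. Then $\TV(\hat p_y,\tilde p_y)\le2\tilde p_y(H^c)+\exp(-cN/2)$. By \eqref{eq:H}, a constant $N$ gives \eqref{eq:goal}.
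\end{proof}

\subsection{Data without regularity}
\label{sec:all}

Without \eqref{eq:regular}, the optimal exponent is attained by a scheme with a training phase and a sampling phase, as in \cite{AP}. Proposals are screened by cheap models first, as in delayed acceptance \cite{CF}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:all}]
Define $\Lambda$ with $P=\map_{\kappa\sigma}$. Choose $\ell$ with $\delta_\ell\asymp\sigma^\tau$ and compute $P_\ell$ on all of $\Theta$. Since $\tau d/s=(1-\tau)k$, this costs $C\sigma^{-(1-\tau)k-\tau\gamma}\le C\sigma^{-\lambda_{\mathrm{all}}}$.

Let $t_i=2^i\kappa\sigma$, and let $m$ be the first index with $t_m\ge C_0\delta_\ell$. Put $S_i=\{|\map_{t_i}-y|\le(R+1)\sigma+t_i\}$ for $0\le i<m$, and define $S_m$ in the same way with $P_\ell$ in place of $\map_{t_m}$. Then
\[
\{\Lambda>0\}\subset S_i\subset\{|\map-y|\le Ct_i\}.
\]
Draw $\theta$ uniformly from $S_m$. Test membership in $S_{m-1},\dots,S_0$ in turn, and discard $\theta$ at the first failure. Accept a surviving point with probability $\Lambda(\theta)$, and repeat until a point is accepted. If $Z>0$, the output has law $\tilde p_y$, and by Wald's identity the expected cost is at most $\sum_{i<m}t_i^{-\gamma}\mu(S_{i+1})/Z$.

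In the modified model, $y$ has density at most $\sigma^{-k}Z$. Moreover, $\int\mu\{|\map-y|\le t\}\,\mathrm dy=(2t)^k$. Averaged over these data, the expected cost is at most
\[
C\sigma^{-k}\sum_{i<m}t_i^{k-\gamma}.
\]
This is $O(\sigma^{-\lambda_{\mathrm{all}}})$ for $\gamma\ne k$ and $O(\sigma^{-k}\log(1/\sigma))$ for $\gamma=k$. Abort if $\mu(S_m)=0$, or before the sampling cost exceeds $1/\eta$ times this bound. The probability of aborting is at most $\eta$ in the modified model, and at most $2\eta$ in the original one by Lemma~\ref{lem:target}. Hence \eqref{eq:goal} holds without the indicator.
\end{proof}

\subsection{Discussion of the cost complexity bounds}
\label{sec:discussion}

For $\gamma=0$, the exponent $\lambda$ is positive exactly when $\tau_1<1$, that is, when $s<d-n+1$. This is the range in which Sard's theorem fails for maps from $\R^d$ to $\R^n$. More generally, $\tau_j=1$ is the threshold above which the points of rank at most $n-j$ have an image of zero $n$-dimensional measure \cite[3.4.3]{Fed}. Table~\ref{tab} evaluates Theorem~\ref{thm:main} for six unknowns, the number used in the examples of \cite{AP}, and for maps with Lipschitz derivative.

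\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
informed parameters $n$&1&2&3&4&5&6\\
\midrule
evaluations&$\sigma^{-2/3}$&$\sigma^{-2/3}$&$\sigma^{-1/2}$&$\sigma^{-1/3}$&at most $\log^C(1/\sigma)$&$\log\log(1/\sigma)$\\
\bottomrule
\end{tabular}
\caption{Order of $W_n(\sigma)$ for $d=6$, $s=2$ and $\gamma=0$.}
\label{tab}
\end{table}

If $\lambda>\gamma$, the cost profile \eqref{eq:phi} peaks at $u=\tau_j$ for a maximizing $j$. The optimal budget is then concentrated on surrogates with error about $\sigma^{\tau_j}$, that is, with fidelity $h^*\asymp\sigma^{\tau_j/\alpha}$. Their error exceeds the noise level by a power of $1/\sigma$. To see what is gained, write $\lambda(0)$ for the exponent at $\gamma=0$. A method that uses only surrogates with error $O(\sigma)$ still needs $c\sigma^{-\lambda(0)}$ evaluations, and so it costs at least $c\sigma^{-\gamma-\lambda(0)}$. If $\gamma>0$ and $s<d-n+1$, then $\lambda<\gamma+\lambda(0)$. In this range, context-aware fidelities save a factor that is polynomial in $1/\sigma$.

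These results have limits. The constants depend on the dimensions and on the tolerance, and we have not optimized that dependence. The lower bounds are worst-case statements and do not show that any given differential equation is hard to invert. For $\gamma=0$ and $s=d-n+1$, we know only that the cost lies between $\log\log(1/\sigma)$ and a power of $\log(1/\sigma)$.

\section{Lower bounds}
\label{sec:lower}

Section~\ref{sec:reduction} reduces the lower bounds to guessing one bit of $\truth$. Section~\ref{sec:whitney} gives the construction responsible for the exponents, and Section~\ref{sec:root} gives the bounds that persist for every smoothness.

\subsection{Reduction to guessing a bit}
\label{sec:reduction}

Throughout this section, $\omega=1/100$.

\begin{lemma}
\label{lem:guess}
Let $f$ take values in $\{-1,1\}$. Let $\map$ and $(\map_t)$ be random, independent of $(\truth,\xi)$, and satisfy Assumptions~\ref{as:smooth} and~\ref{as:surrogate}. Suppose that:
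\begin{enumerate}
\item[(1)] some function of $(y,\map)$ equals $f(\truth)$ with probability at least $1-\omega$;
\item[(2)] every algorithm with budget $W$ satisfies $\E[\hat f\,f(\truth)]\le\omega$.
\end{enumerate}
Then $\Wall(\sigma)\ge W$. If in addition $\truth$ is regular with probability at least $1-\omega$, then $W_n(\sigma)\ge W$.
\end{lemma}

\begin{proof}
The posterior expectation is the best predictor of $f(\truth)$ from $(y,\map)$ in mean square. So (1) gives $\E(\E_{p_y}[f]-f(\truth))^2\le4\omega$, while (2) gives $\E(\hat f-f(\truth))^2\ge1-2\omega$. Hence
\[
\E\big(\hat f-\E_{p_y}[f]\big)^2\ge\big(\sqrt{0.98}-0.2\big)^2>0.6 .
\]
An event of probability $\omega$ contributes at most $4\omega$ to this expectation. In both cases the error therefore exceeds $1/2\ge\epsilon$ for some realization of $\map$ and $(\map_t)$.
\end{proof}

\subsection{A permutation hidden in a Whitney map}
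\label{sec:whitney}

The forward map below reads the binary digits of $\theta$ from a Cantor set of large measure and writes them into the data. One block of digits is first passed through an unknown permutation. Permuting preserves the distribution of the data, so they remain informative, but undoing the permutation requires a search.

\begin{proposition}
\label{prop:whitney}
Let $1\le j\le n$ with $\tau_j<1$, and let $K\ge K_0(d,k,s)$. Then
\[
W_n(\sigma)\gtrsim\sigma^{-(1-\tau_j)j-\tau_j\gamma}.
\]
Moreover, for all $d,k$ and $s>1$ we have $\Wall(\sigma)\gtrsim\sigma^{-(1-\tau)k-\tau\gamma}$. Both bounds hold for $f(\theta)=\operatorname{sign}(\theta_1-1/2)$.
\end{proposition}

\begin{proof}
Put $D=d-n+j$, so that $s<D/j$. For a multiple $\ell$ of $j$, set $A=\lceil s\ell\rceil$ and $B=\ell D/j$. Take the largest $\ell$ with $\sigma2^B\le c_1$, where $c_1$ is a small constant. Then $2^B\asymp\sigma^{-1}$, $2^A\asymp\sigma^{-\tau_j}$ and $A<B$.

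\medskip\noindent\emph{Part 1: Smooth digits}

Construct a Cantor set $\mathcal C\subset[0,1]$ by removing, in step $i\ge1$, the open middle part of relative length
\[
\frac{\omega}{16D}\Big(\frac1{i^2}+\frac1{(1+|i-\ell|)^2}\Big)
\]
from each remaining interval. These numbers sum to at most $\omega/(4D)$, so $\mathcal C^D$ has measure at least $1-\omega/4$. The intervals left after step $i$ are separated by at least $c2^{-i}i^{-2}$. Those left after step $\ell$ are separated by at least $c2^{-\ell}$.

The $i$th digit of a point of $\mathcal C$ is $0$ or $1$ according to whether it went left or right in step $i$. Because of the separation, this digit extends to a smooth function on $[0,1]$ with $C^s$ norm at most $C(2^ii^2)^s$. Let $z_{(i-1)D+l}(\theta)$ be the extended $i$th digit of $\theta_l$, for $1\le l\le D$. Let $\mathcal D$ be the event that $(\truth_1,\dots,\truth_D)\in\mathcal C^D$. Given $\mathcal D$, the $z_q(\truth)$ are independent fair bits and $f(\truth)=2z_1(\truth)-1$.

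\medskip\noindent\emph{Part 2: The forward map and its surrogates}

For a finite or infinite sequence $x$, let $X(x)=\sum_q2^{-\lceil q/j\rceil}x_qe_{q\bmod j}\in\R^j$, where the unit vectors are indexed modulo $j$. This deals the entries of $x$ in turn to the binary expansions of $j$ numbers. Split the digits into
\[
z^{\mathrm{head}}=(z_2,\dots,z_{Aj+1}),\qquad z^{\mathrm{mid}}=(z_1,z_{Aj+2},\dots,z_{Bj}),\qquad z^{\mathrm{tail}}=(z_q)_{q>Bj}.
\]
Since $Bj=\ell D$, the block $z^{\mathrm{mid}}$ has a constant value $z^{\mathrm{mid}}(Q)$ on each product $Q$ of $D$ intervals left after step $\ell$. Choose smooth functions $0\le\chi_Q\le1$ that equal $1$ on $Q$, have disjoint supports, and have $i$th derivatives of size $O(2^{\ell i})$. Let $\Pi$ be a uniformly random permutation of the $H=2^{(B-A)j}$ bit strings of length $(B-A)j$. Define
\begin{equation}
g=X(z^{\mathrm{head}})+2^{-A}\sum_Q X\big(\Pi(z^{\mathrm{mid}}(Q))\big)\chi_Q+2^{-B}X(z^{\mathrm{tail}})
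\label{eq:g}
\end{equation}
and
\[
\map(\theta)=c_0\,\big(g(\theta_1,\dots,\theta_D),\theta_{D+1},\dots,\theta_d,0,\dots,0\big)\in\R^k .
\]
In the first and last terms of \eqref{eq:g}, the digit $z_q$ has weight at most $2^{-(q-1)/j}$. Their $C^s$ norm is thus at most $C\sum_i2^{-iD/j}(2^ii^2)^s$, which is finite because $s<D/j$. The middle term has $C^s$ norm at most $C2^{s\ell-A}\le C$. Assumption~\ref{as:smooth} therefore holds for some $c_0\le1$ that depends only on $d,k,s$. For $t<2^{-A}$ set $\map_t=\map$. For $t\ge2^{-A}$ define $\map_t$ by omitting the middle term of \eqref{eq:g}. Then Assumption~\ref{as:surrogate} holds.

\medskip\noindent\emph{Part 3: Regularity and decoding}

On $\mathcal C^D$, the value of $g$ is $X$ applied to the concatenation of $z^{\mathrm{head}}$, $\Pi(z^{\mathrm{mid}})$ and $z^{\mathrm{tail}}$. Given $\mathcal D$ and $\Pi$, the point $\map(\truth)$ is thus uniform on $[0,c_0]^n\times\{0\}$. On $\mathcal D$ this gives the lower bound in \eqref{eq:regular} for $K\ge2$. By the Hardy--Littlewood maximal inequality, the set of $v\in\R^n$ with $\sup_tt^{-n}\mu\{|\map-(v,0)|\le t\}>K$ has volume at most $6^n/K$. Hence $\truth$ is irregular with probability at most $\omega/4+(6/c_0)^n/K$, which is at most $\omega$ for $K\ge K_0$.

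Given $\mathcal D$, the first $j$ coordinates of $y/c_0$ lie in the same dyadic cube of side $2^{-B}$ as $g(\truth)$, except with probability $C\sigma2^B\le Cc_1$. This cube determines $\Pi(z^{\mathrm{mid}}(\truth))$, and together with $\Pi$ it determines $f(\truth)$. For small $c_1$, condition (1) of Lemma~\ref{lem:guess} holds.

\medskip\noindent\emph{Part 4: The cost of the search}

Given $\mathcal D$, the value $\map(\truth)$ is independent of $\Pi$. Condition also on this value, on the noise and on the random numbers of the algorithm. This fixes $y$ and the string $x=\Pi(z^{\mathrm{mid}}(\truth))$, while $\Pi$ remains uniform. The sign $f(\truth)$ is given by the first bit of $\Pi^{-1}(x)$.

An evaluation with $t\ge2^{-A}$ does not depend on $\Pi$. Any other evaluation costs at least $2^{A\gamma}$ and reveals the value of $\Pi$ at no more than one string, which is determined by the evaluation point. So the algorithm sees at most $N=W2^{-A\gamma}$ values of $\Pi$. It meets $x$ with probability at most $N/H$. Otherwise $\Pi^{-1}(x)$ is uniform among the strings not yet queried, and the conditional mean of $f(\truth)$ has modulus at most $N/(H-N)$. For $N\le\omega H/6$ we obtain
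\[
\E[\hat f\,f(\truth)]\le\omega/4+3N/H\le\omega .
\]
Lemma~\ref{lem:guess} gives $W_n(\sigma)\ge\omega H2^{A\gamma}/6\asymp\sigma^{-(1-\tau_j)j-\tau_j\gamma}$.

\medskip\noindent\emph{Part 5: Data without regularity}

Use the same construction with $D=d$, $j=k$ and $z^{\mathrm{mid}}=(z_1,\dots,z_{\ell d})$, but keep only the middle term of \eqref{eq:g} and set $\map=c_0g$. No relation between $s$ and $d/k$ is needed now. Put $A=\lceil s\ell\rceil$ and $B=A+\ell d/k$, and again take the largest multiple $\ell$ of $k$ with $\sigma2^B\le c_1$. Then $2^A\asymp\sigma^{-\tau}$ and $H=2^{\ell d}\asymp\sigma^{-(1-\tau)k}$. Given $\mathcal D$ and $\Pi$, the value $\map(\truth)$ is uniform on a grid of $H$ points with spacing $c_02^{-B}$. Rounding $y$ to this grid verifies condition (1) of Lemma~\ref{lem:guess}, and Part~4 applies unchanged.
\end{proof}

\subsection{Bounds that hold for every smoothness}
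\label{sec:root}

Even for a well-conditioned map, an algorithm has to locate $\truth$ to within the noise level. The doubly logarithmic cost of this task is the analogue of a known average-case bound for finding zeros \cite{NRW}.

\begin{proposition}
\label{prop:root}
For $K\ge K_0(d,k,s)$ we have $W_n(\sigma)\gtrsim\sigma^{-\gamma}+\log\log(1/\sigma)$.
\end{proposition}

\begin{proof}
We use maps $\map(\theta)=c_0(g(\theta_1),\theta_2,\dots,\theta_n,0,\dots,0)$, where $g$ has bounded $C^s$ norm and $1/2\le g'\le2$. Every point is regular for these maps. Let $f(\theta)=(-1)^{\lfloor\theta_1/\rho\rfloor}$ with $\rho=C_3\sigma$. Given $\map$, the data determine $\truth_1$ up to $C\sigma|\xi|$. So condition (1) of Lemma~\ref{lem:guess} holds if $C_3$ is large. We verify condition (2) for two choices of $g$.

\medskip\noindent\emph{Part 1: One accurate evaluation is needed}

Let $g(x)=x+2\rho U$ with $U$ uniform on $[0,1]$. For $t\ge2\rho$ let $\map_t$ be the map with $U=0$, and otherwise let $\map_t=\map$. With a budget below $(2\rho)^{-\gamma}$, no evaluation depends on $U$. Given $g(\truth_1)=v\in[2\rho,1]$, the coordinate $\truth_1$ is uniform on $[v-2\rho,v]$, over which $f$ has mean zero. Hence $\E[\hat f\,f(\truth)]\le4\rho\le\omega$, and $W_n(\sigma)\gtrsim\sigma^{-\gamma}$.

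\medskip\noindent\emph{Part 2: Many evaluations are needed}

Let $q=\lceil s\rceil+2$. Let $1/h_1$ be a large integer and $h_{i+1}=h_i^q$. Extend $\psi(u)=(u(1-u))^q$ periodically from $[0,1]$. With independent variables $U_{i,l}$, uniform on $[0,1]$, define
\[
\varphi(v)=v+\sum_{i\ge1}h_i^{s+1}\,U_{i,\lfloor v/h_i\rfloor}\,\psi(v/h_i).
\]
The $i$th term has $C^s$ norm $O(h_i)$. Thus $\varphi$ is an increasing bijection of $[0,1]$ with $|\varphi'-1|\le Ch_1$, and $g=\varphi^{-1}$ has bounded $C^s$ norm. Set $\map_t=\map$ for all $t$. Given $\varphi$, the variable $v=g(\truth_1)$ has density $\varphi'$. At the price of an error $Ch_1$ in total variation, we may take $v$ uniform and independent of $\varphi$, with $\truth_1=\varphi(v)$.

Condition on $v$, on $y$, on the random numbers of the algorithm, and on all $U_{i,l}$ except $U_i:=U_{i,\lfloor v/h_i\rfloor}$. Then $\truth_1=v+\sum_ia_iU_i$ with $a_i=h_i^{s+1}\psi(v/h_i)$. Let $I_i$ be the closed grid interval of length $h_i$ that contains $v$. The interval $\varphi(I_{i+1})$ and the restriction of $g$ to its complement are determined by $U_1,\dots,U_i$. Call the $i$th evaluation a hit if its first coordinate lies in $\varphi(I_{i+1})$. By induction, $U_1,\dots,U_i$ determine whether there is a hit among the first $i$ evaluations and, if there is none, they determine the answers.

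In the absence of earlier hits, the $i$th evaluation point depends only on $U_1,\dots,U_{i-1}$. It can be a hit only if its first coordinate is within $2h_{i+1}$ of $\truth_1$. Averaging over $U_i$, the $i$th evaluation is the first hit with probability at most $4h_{i+1}/a_i$. Suppose that there are at most $N$ evaluations and that $\rho\le h_{N+2}$. If there is no hit, $\hat f$ depends only on $U_1,\dots,U_N$, and the average of $f(\truth)$ over $U_{N+1}$ has modulus at most $\rho/a_{N+1}\le h_{N+2}/a_{N+1}$. Since $h_{i+1}/a_i\le h_i/\psi(v/h_i)$, integration over $v$ gives
\[
\E[\hat f\,f(\truth)]\le Ch_1+\sum_{i=1}^{N+1}\int_0^1\min\Big\{1,\frac{4h_i}{\psi(u)}\Big\}\,\mathrm du\le C\sum_{i\ge1}h_i^{1/q}\le\omega
\]
for small $h_1$. The condition $\rho\le h_{N+2}$ holds for $N\le c\log\log(1/\sigma)$, and every evaluation costs at least $1$.
\end{proof}

Since $(1-\tau_j)j+\tau_j\gamma=\gamma+(j-\gamma)(1-\tau_j)$, Propositions~\ref{prop:whitney} and~\ref{prop:root} give all lower bounds in Theorem~\ref{thm:main}. Together with $\Wall\ge W_1$, they also give those in Theorem~\ref{thm:all}.

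\appendix

\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $p$ is a nonzero polynomial of degree at most $D\ge1$ on $[0,1]^d$, then
\begin{equation}
\mu\{|p|\le u\sup|p|\}\le4d\,u^{1/D}\qquad\text{for all }u>0 .
\label{eq:remez}
\end{equation}
In this appendix, constants depend only on $d,k,s$, and a $0\times0$ minor equals $1$.

\begin{proof}
Let $\theta_Q$ be the lower corner of $Q$, and put $g(x)=\delta^{-1}\map(\theta_Q+rx)$ for $x\in[0,1]^d$. The entries of $Dg$ are bounded by $r/\delta$. By Taylor's theorem, $Dg=B+E$, where the entries of $B$ are polynomials of degree less than $\lceil s\rceil$ and those of $E$ are bounded by $C$. Let $\zeta=c(\eta')^{d\lceil s\rceil}$ with $c$ small, and let $\Gamma=C/\zeta$ with $C$ large.

\medskip\noindent\emph{Part 1: Choosing the rank}

Let $m_i$ be the largest supremum norm of an $i\times i$ minor of $B$, with $m_0=1$ and $m_i=0$ for $i>\min\{d,k\}$. Choose $\nu$ to maximize $m_i\Gamma^{-i}$. Then $m_\nu\ge1$ and $m_i\le\Gamma^{i-\nu}m_\nu$ for all $i$. Expanding determinants shows that an $i\times i$ minor of $Dg$ differs from the same minor of $B$ by at most $C\sum_{l<i}m_l\le C\Gamma^{i-1-\nu}m_\nu$. In particular,
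\begin{equation}
\text{every $i\times i$ minor of $Dg$ is bounded by }C\Gamma^{i-\nu}m_\nu .
\label{eq:minors}
\end{equation}

Let $p$ be a $\nu\times\nu$ minor of $B$ with $\sup|p|=m_\nu$. Let $I$ and $J$ be its rows and columns, and let $\Delta$ be the same minor of $Dg$. By the choice of $\Gamma$, we have $|\Delta-p|\le\zeta m_\nu$. Call $x$ \emph{good} if $|p(x)|\ge4\zeta m_\nu$ and $x$ has distance at least $\zeta$ from the boundary of the unit cube. By \eqref{eq:remez}, the good points have measure at least $1-\eta'$. Let $G_Q$ be the corresponding subset of $Q$.

All norms on polynomials of bounded degree are equivalent, so $|\nabla p|\le Cm_\nu$. Hence there is $\rho=c\zeta\le\zeta/2$ such that
\begin{equation}
\zeta m_\nu\le|\Delta|\le Cm_\nu
\label{eq:Delta}
\end{equation}
on the open $\rho$-neighborhood $\Omega$ of the good points. Since $D\map=(\delta/r)Dg$ and $m_\nu\ge1$, this proves (c).

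\medskip\noindent\emph{Part 2: Lifting segments}

The map $\Psi(x)=(g_I(x),x_{J^c})$ has Jacobian determinant $\pm\Delta$ and is a local $C^1$ diffeomorphism on $\Omega$. By Cramer's rule, every nonzero entry of $(D\Psi)^{-1}$ and of $Dg\,(D\Psi)^{-1}$ is, up to sign, a minor of $Dg$ of size $\nu-1$, $\nu$ or $\nu+1$ divided by $\Delta$. By \eqref{eq:minors} and \eqref{eq:Delta}, both matrices have operator norm at most $M=C\zeta^{-2}$ on $\Omega$.

Put $\rho'=\rho/(4M)$, and let $x_0$ be good. A segment of length at most $2\rho'$ that starts at $\Psi(x_0)$ lifts under $\Psi$ to a unique path in $\Omega$ that starts at $x_0$. Indeed, any partial lift is $M$-Lipschitz in arc length and stays within $\rho/2$ of $x_0$, so it can be continued to the end of the segment. Along the lift, $g$ changes by at most $\rho/2\le1/4$. By uniqueness, lifts of the same segment with different starting points have different end points.

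\medskip\noindent\emph{Part 3: Proof of (a)}

Let $x_0$ be good and let $x'\in\R^{d-\nu}$ satisfy $|x'-(x_0)_{J^c}|\le\rho'$. Lift the segment from $\Psi(x_0)$ to $(g_I(x_0),x')$. Its end point $x$ has $x_{J^c}=x'$, $|x-x_0|\le\rho/2$ and $|g(x)-g(x_0)|\le1/4$. Moving the coordinates $x_J$ by at most $\rho\delta/(2dr)$ keeps the point in the unit cube and changes $g$ by at most $1/4$. By Fubini's theorem,
\[
\mu\{|g-g(x_0)|\le1\}\ge(\rho')^{d-\nu}\Big(\frac{\rho\delta}{2dr}\Big)^{\nu}.
\]
Multiplying by $r^d$ gives (a).

\medskip\noindent\emph{Part 4: Proof of (b)}

Put $\bar y=y/\delta$ and $\bar t=t/\delta$. If $\nu=0$ or $\bar t\ge\rho'$, then (b) holds with any $T\ge(\rho')^{-d}$. Otherwise fix $x_{J^c}=x'$, and consider in this slice the sets
\[
A=\{x\text{ good}:|g(x)-\bar y|\le\bar t\},\qquad A'=\{x\in\Omega:|g(x)-\bar y|\le\bar t+1\}.
\]
For $v\in\R^\nu$, let $N(v)$ and $N'(v)$ be the numbers of solutions of $g_I(x)=v$ in $A$ and in $A'$. We have $N(v)=0$ unless $|v-\bar y_I|\le\bar t$. For such $v$ and any $v'$ with $|v'-\bar y_I|\le\rho'$, lift the segment from $(v,x')$ to $(v',x')$ starting at each solution in $A$. By Part~2, the end points are distinct and lie in $A'$. Thus $N(v)\le N'(v')$. The area formula and \eqref{eq:Delta} now give
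\[
\zeta m_\nu\operatorname{vol}_\nu(A)\le\int N(v)\,\mathrm dv\le(\bar t/\rho')^\nu\int N'(v')\,\mathrm dv'\le(\bar t/\rho')^\nu\,Cm_\nu\operatorname{vol}_\nu(A').
\]
Integrating over $x'$ proves (b). All factors that arose in (a), (b) and (c) are bounded by a fixed power of $1/\zeta$, and hence by $T=C(\eta')^{-b}$.
\end{proof}

\end{document}
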